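# A Two-Sided Learning Bound for Covariate and Concept Shifts with Optimal Relative Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Xia (2026) bound the target error of a Lipschitz learner by its source error, a covariate shift and a concept shift. Their inequality concerns population quantities, and it can exceed the true gap by an arbitrary factor. We prove a finite-sample bound that is tight for every pair of domains. With $n$ source and $m$ target examples, its shift term is at most $1+C\sqrt{n/m}$ times the exact worst-case gap between training error and target error, up to a fluctuation of order $m^{-1/2}$. The constant $C$ is universal, so it does not depend on the dimension, the label space or the label noise. We show that no valid bound has a relative error of smaller order on all instances. In the large-sample limit our bound implies that of Chen and Xia. The main tool is a resampling inequality for the Wasserstein distance that holds in every metric space.

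## 1. Introduction

A model is usually trained on one distribution, the source domain, and used on another, the target domain. Learning bounds describe how much its error can grow between the two. To be useful, such a bound must be computable from data, and it should not be much larger than the growth that can actually occur.

Early bounds combined a divergence between covariate distributions with an unobservable joint error (Ben-David et al., 2010; Redko et al., 2017). Zhao et al. (2019) replaced the joint error by an explicit Y|X (concept) shift. Chen and Xia (2026) defined this shift through an entropic coupling of the covariates and obtained a bound for general losses and stochastic labels. The Wasserstein distance between the joint distributions gives a smaller population bound (Courty et al., 2017; Wang and Mao, 2023; Koç et al., 2025).

Two problems remain.

- **Validity from samples.** The usual passage from a population bound to an empirical one needs a sample size exponential in the dimension. Below that size, the estimated bound of Chen and Xia can fail.
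- **Tightness.** These results do not show that the number computed from the data is close to the true gap. In high dimension the empirical Wasserstein distance is heavily biased, which suggests that it is not.

Our starting point is that this bias is not slack. A computable bound starts from the *training* error, so it must cover overfitting as well as shift. We show that the empirical joint transport cost measures their combined effect with small relative error, even when the population distance cannot be estimated.

**Contributions.**

- We prove a two-sided learning bound with relative error $O(\sqrt{n/m})$ on arbitrary Polish spaces (Theorem 3.6). The statistic is classical, and its validity follows from known tools. The new part is its tightness on every instance.
- We bound the Wasserstein error of resampling any $n$ points by a universal multiple of $\sqrt{n/m}$ times their Rademacher complexity (Theorem 3.5).
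- We show that our shift term is at most the population shift term of Chen and Xia, up to a remainder free of the covariate dimension. This needs no smoothness of the conditionals and incurs no bias from label noise (Theorem 3.7).
- We determine the optimal relative error, including its dependence on the confidence level, up to a universal constant (Theorems 4.1 and 4.2).

Section 2 gives the background, Section 3 the learning bound, and Section 4 its optimality. Section 5 contains examples. Related work, tools and proofs are in Appendices A–C.

## 2. Preliminary

### 2.1 Problem Setup

Let $(\mathcal X,\rho_{\mathcal X})$ and $(\mathcal Y,\rho_{\mathcal Y})$ be Polish metric spaces. The source and target laws $P,Q$ on $\mathcal X\times\mathcal Y$ have finite first moments and covariate marginals $\mu,\nu$. As in Chen and Xia (2026), both samples are labeled. We observe independent $Z_1,\dots,Z_n\sim P$ and $Z'_1,\dots,Z'_m\sim Q$, with empirical measures $\hat P,\hat Q$ and covariate marginals $\hat\mu,\hat\nu$. We write $Pf=\int f\,dP$. The letters $C,c$ denote positive universal constants.

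A hypothesis $h$ maps $\mathcal X$ into a metric space $(\mathcal Y',\rho')$. A loss $\ell$ is separately $(L_\ell,L'_\ell)$-Lipschitz if
$$|\ell(y_1,u_1)-\ell(y_2,u_2)|\le L_\ell\,\rho_{\mathcal Y}(y_1,y_2)+L'_\ell\,\rho'(u_1,u_2).$$
The errors $\epsilon_S(h)$, $\hat\epsilon_S(h)$ and $\epsilon_T(h)$ are the means of $\ell(y,h(x))$ under $P$, $\hat P$ and $Q$.

Fix $a,b>0$. A pair $(\ell,h)$, with any output space, is **admissible** if $h$ is $L_h$-Lipschitz and $\ell$ is separately Lipschitz, with $L_hL'_\ell\le a$ and $L_\ell\le b$.

### 2.2 Existing Theory and Its Limits

For $\beta\ge0$, let $\gamma^*$ minimize $\int\rho_{\mathcal X}\,d\gamma+\beta H(\gamma\mid\mu\otimes\nu)$ over couplings of $\mu$ and $\nu$, where $H$ is relative entropy. Call the minimum $S_{Cov}=W_\beta(\mu,\nu)$, and put
$$S^{\gamma^*}_{Cpt}=\int W_1\bigl(P(\cdot\mid x),Q(\cdot\mid x')\bigr)\,d\gamma^*(x,x').$$
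Here and below, $W_1$ is the unregularized Wasserstein-1 distance.

**Theorem 2.1 (Chen and Xia, 2026, Theorem 3.13).** *Every admissible pair satisfies*
$$\epsilon_T(h)\le\epsilon_S(h)+B_\beta,\qquad B_\beta:=aS_{Cov}+bS^{\gamma^*}_{Cpt}.$$

**Remark.** Chen and Xia analyze their estimator of $S_{Cov}$ for $\beta=0$. They analyze their estimator $\hat S_{Cpt}=\sum_{ij}\hat\gamma^*_{ij}\rho_{\mathcal Y}(Y_i,Y'_j)$ for $\beta>0$, where $\hat\gamma^*$ is the empirical entropic coupling. Both analyses are Euclidean and require a dimension-dependent sample size. The second also requires Lipschitz conditionals, and under label noise it leaves a bias that does not vanish.

### 2.3 Joint Optimal Transport

Give $\mathcal X\times\mathcal Y$ the metric $\rho=a\rho_{\mathcal X}+b\rho_{\mathcal Y}$, and let $W$ be its Wasserstein-1 distance. Define the **exact gap**
$$G=\sup_{(\ell,h)\text{ admissible}}\bigl\{\epsilon_T(h)-\hat\epsilon_S(h)\bigr\}.$$
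This is the smallest number that can be added to the training error to bound the target error of all admissible pairs. Kantorovich–Rubinstein duality identifies it.

**Lemma 2.2 (Exact Gap).** *We have $G=W(\hat P,Q)$, and the supremum is attained. With $\epsilon_S$ in place of $\hat\epsilon_S$, the supremum is $W(P,Q)$.*

Two natural alternatives to $G$ cannot be certified within any fixed factor.

**Proposition 2.3 (Gaps That Cannot Be Certified).** *Fix $n,m$, $\delta\in(0,1/2)$ and $a=b=1$. Each statement holds on suitable finite spaces, for every statistic $U$ of the samples.*

1. *Suppose $U\ge W(P,Q)$ with probability at least $1-\delta$ for all $P,Q$. Then for some $P=Q$ we have $U\ge1/2$ with probability at least $1-2\delta$.*
2. *Let $G_{\rm abs}$ be the supremum of $\epsilon_T(h)-\hat\epsilon_S(h)$ over 1-Lipschitz $h:\mathcal X\to[0,1]$, for the absolute loss alone. Suppose $U\ge G_{\rm abs}$ with probability at least $1-\delta$ for all $P,Q$. Then for some $P,Q$ with $\mathbb EG_{\rm abs}\le1/(2\sqrt n)$ we have $U\ge1/2$ with probability at least $1-2\delta$.*

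## 3. Theoretical Results

### 3.1 Empirical X and Y|X Shifts

**Definition 3.1 (Empirical Shifts).** Put
$$\hat W=W(\hat P,\hat Q),\qquad \hat S_X=W_1(\hat\mu,\hat\nu),\qquad \hat S_{Y|X}=\frac{\hat W-a\hat S_X}{b}.$$

Thus $\hat S_{Y|X}\ge0$ is the extra cost of transporting the labels along with the covariates. It depends on the ratio $a/b$. Since it is a difference of optimal values, it needs neither overlapping supports nor a unique coupling.

### 3.2 Resampling in an Arbitrary Metric Space

For a law $\pi$, let $w_k(\pi)$ be the expected distance $W$ between $\pi$ and the empirical measure of $k$ independent draws from $\pi$.

Fix points $z_1,\dots,z_n$, with repetitions allowed, and let $\rho_{ij}=\rho(z_i,z_j)$. On $\mathbb R^n$ define the seminorm
$$\|v\|=\sup\Bigl\{\sum_iv_i(f_i-\bar f):\ |f_i-f_j|\le\rho_{ij}\text{ for all }i,j\Bigr\},\qquad \bar f=\frac1n\sum_if_i .$$
It vanishes on constant vectors. The basis vectors satisfy $\|e_i-e_j\|\le\rho_{ij}$ and $\|e_i\|\le\frac1n\sum_j\rho_{ij}$. Let $\omega_i$ be independent uniform signs and put $R=\mathbb E\|(\omega_i)_i\|$. Then $R/n$ is the Rademacher complexity of the centered 1-Lipschitz functions.

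We need three lemmas. For an integer $1\le k\le n/2$, let $r_k(i)$ be the least $r$ such that more than $k$ indices $j$ satisfy $\rho_{ij}\le r$.

**Lemma 3.2 (Neighbor Radii).** $\sum_ir_k(i)\le240\sqrt k\,R$.

**Lemma 3.3 (Balanced Blocks).** *The indices can be partitioned into blocks $A$ with $k\le|A|<2k$ such that, with $u_A=\mathbf 1_A/|A|$,*
$$\sum_A\sum_{i\in A}\|e_i-u_A\|\le960\sqrt k\,R.$$

**Lemma 3.4 (Thinning).** *Let $\eta_i$ be independent Bernoulli$(p)$ variables, independent of the signs. Then*
$$R_p:=\mathbb E\|(\omega_i\eta_i)_i\|\le1500\sqrt p\,R .$$

**Remark.** Lemma 3.4 is false for general norms. For the maximum norm, $R=1$ while $R_{1/n}\ge1-1/e$. The proof uses the freedom to choose the signs of separated Lipschitz bumps independently.

**Theorem 3.5 (Resampling Inequality).** *For all points $z_1,\dots,z_n$ and all $m\ge1$, with $C_0=24000$,*
$$w_m\Bigl(\frac1n\sum_i\delta_{z_i}\Bigr)\le C_0\sqrt{\frac nm}\cdot\frac Rn .$$

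### 3.3 Two-Sided Learning Bound

For the high-probability statements, let $\sigma$ satisfy
$$\mathbb E\cosh\bigl(\lambda\rho(Z,\tilde Z)\bigr)\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda\in\mathbb R, \tag{1}$$
both for two independent draws from $P$ and for two independent draws from $Q$. A finite $\sigma$ exists under squared-exponential moments. On a bounded space one can take the diameter.

**Theorem 3.6 (Two-Sided Learning Bound).** *Let $n,m\ge1$ and $t>0$.*

1. ***Validity.*** *Under (1), with probability at least $1-e^{-t}$, all admissible pairs simultaneously satisfy*
$$\epsilon_T(h)\le\hat\epsilon_S(h)+a\hat S_X+b\hat S_{Y|X}+\sigma\sqrt{2t/m}. \tag{2}$$
*The same holds with $\epsilon_S(h)$ in place of $\hat\epsilon_S(h)$ and $1/n+1/m$ in place of $1/m$.*

2. ***Tightness.*** *Under (1), with probability at least $1-2e^{-t}$, some admissible pair satisfies*
$$a\hat S_X+b\hat S_{Y|X}\le\Bigl(1+C\sqrt{\frac nm}\Bigr)\bigl(\epsilon_T(h)-\hat\epsilon_S(h)\bigr)+C\sigma\sqrt{t/m}. \tag{3}$$

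3. ***In expectation.*** *Under first moments alone,*
$$W(P,Q)\le\mathbb EG\le\mathbb E\hat W\le\Bigl(1+C\sqrt{\frac nm}\Bigr)\mathbb EG. \tag{4}$$
*If $m\ge n$, then also $\mathbb E\hat W\le3\,\mathbb EG$.*

**Remark.** Inequality (2) covers hypotheses trained on both samples and has no separate complexity term. Its proof conditions on the source sample, so $a$ and $b$ may be the Lipschitz constants of a model trained on that sample.

To see the gain in (4), take $P=Q$ uniform on $[0,1]^d$ with constant labels and fixed $d\ge3$, so that $\mathbb EG\asymp n^{-1/d}$. The triangle inequality gives relative error of order $(n/m)^{1/d}$. The general semi-discrete bound (del Barrio et al., 2022; Hundrieser et al., 2022) gives $n^{1/d}\sqrt{n/m}$. Theorem 3.6 gives $\sqrt{n/m}$, with one constant for all spaces and all domains.

### 3.4 Relationship to the Existing Bound

**Theorem 3.7 (Comparison with Theorem 2.1).**

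1. *For every $\beta\ge0$ and every sample, $\hat W\le aW_\beta(\hat\mu,\hat\nu)+b\hat S_{Cpt}$. As $n,m\to\infty$, almost surely $\hat W\to W(P,Q)\le B_\beta$.*
2. *Let $\beta>0$, and suppose $K$ closed balls of radius $\alpha\ge0$ cover $\mathcal Y$. Fix $x_0\in\mathcal X$ and put*
$$\kappa_\beta=\iint e^{2\rho_{\mathcal X}(x,u)/\beta}d\mu(x)\,d\mu(u),\qquad \Lambda=a\max_{\pi\in\{\mu,\nu\}}\|\rho_{\mathcal X}(\cdot,x_0)\|_{L^2(\pi)}+b\operatorname{diam}\mathcal Y.$$
*Then*
$$\mathbb E\hat W\le B_\beta-a\beta H(\gamma^*\mid\mu\otimes\nu)+4b\alpha+\Lambda\sqrt{K\kappa_\beta}\,\bigl(n^{-1/2}+m^{-1/2}\bigr).$$

**Remark.** By part 1, Theorem 2.1 is a limiting consequence of Theorem 3.6. For $K$ classes, take $\alpha=0$ in part 2. The remainder then has the parametric rate for arbitrary conditional label laws. The constant $\kappa_\beta$ is finite under squared-exponential moments, although it grows rapidly as $\beta\to0$. The statistic $\hat W$ does not involve $\beta$, so it satisfies the comparison for all $\beta$ at once.

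## 4. Statistical Results

Call a statistic $U$ **$\delta$-valid** if $\mathbb P(G\le U)\ge1-\delta$ for all $P,Q$ on the given space. Equivalently, $\epsilon_T(h)\le\hat\epsilon_S(h)+U$ holds for all admissible pairs with confidence $1-\delta$. In this section $\rho$ has diameter at most $D$, and $t=\log(1/\delta)$.

### 4.1 A Data-Driven Bound

For $m\ge2$, put $\hat V=\frac1{m(m-1)}\sum_{i<j}\rho(Z'_i,Z'_j)^2$ and
$$U_\delta=\hat W+\sqrt{\frac{2\hat V\log(2/\delta)}m}+\frac{7D\log(2/\delta)}{3(m-1)} .$$

**Theorem 4.1 (Relative Error).** *For $\delta\le1/2$, the statistic $U_\delta$ is $\delta$-valid. For all $P,Q$,*
$$\mathbb E|U_\delta-G|\le C\,\mathcal E,\qquad \mathcal E:=\sqrt{\frac{nt}m}\Bigl(\mathbb EG+\frac Dn\Bigr)+\frac{Dt}m .$$

### 4.2 Lower Bounds

**Theorem 4.2 (Optimality).** *Let the space consist of two points at distance $D$, and let $e^{-m}\le\delta\le1/256$. When $P=Q$ is uniform, every $\delta$-valid $U$ satisfies*
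$$\mathbb E(U-G)_+\ge\mathcal E/40 .$$

So the factor $\sqrt{nt/m}$ cannot be improved uniformly over instances. In this example the gap is small, and the additive term in (3) could also account for the error. The next result shows that the multiplicative term is needed in its own right.

**Theorem 4.3 (The Ratio $n/m$ Is Necessary).** *Let $n$ be even and sufficiently large, and let $m\ge n\log n$. Consider $n$ points at mutual distance 1. For every statistic $U$ there are $P,Q$ on these points with*
$$\mathbb P\Bigl(|U-G|\ge c\sqrt{\frac n{m\log n}}\Bigr)\ge\frac13 .$$

**Remark.** Here $G\le1$. Hence, even if an additive error $n^{0.49}/\sqrt m$ is allowed, the relative error $\sqrt{n/m}$ can be improved by at most a factor of order $\sqrt{\log n}$.

### 4.3 Algorithm

The inputs are the two samples and $a,b,D,\delta$.

1. Solve the transport problem between the labeled samples with cost $a\rho_{\mathcal X}+b\rho_{\mathcal Y}$, giving $\hat W$.
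2. Solve the transport problem between the covariates, giving $\hat S_X$ and hence $\hat S_{Y|X}$.
3. Return both shifts and the bound $\hat\epsilon_S(h)+U_\delta$.

Any feasible coupling in step 1 preserves validity, so an approximate solver that respects the marginals may be used.

## 5. Examples

These examples are exact calculations with $a=b=1$.

**An unbounded improvement.** Let $\mathcal X=\{0,u\}\subset\mathbb R$ with $u>0$, and $\mathcal Y=\{0,1\}$. Let $P$ be uniform on $(0,0),(u,1)$ and $Q$ uniform on $(0,1),(u,0)$. For every $\beta$, the coupling $\gamma^*$ puts mass at least $1/2$ on the diagonal, so $B_\beta\ge1/2$. In contrast, $\hat W\to W(P,Q)\le u$, which can be arbitrarily small.

**Label noise.** Let $P=Q$ have one covariate value and fair binary labels. For $\beta>0$ we have $\hat S_{Cpt}\to1/2$, whereas $\hat S_{Y|X}\to0$.

**High dimension.** Let $P$ be uniform on $2k$ points at mutual distance 1, and let $Q$ be uniform on half of them. All labels are 0. If $k\gg(n+m)^2$, the sampled points are distinct with high probability. The four costs in the debiased estimator of Chen and Xia then all equal 1 and cancel, so their algorithm returns $\hat\epsilon_S(h)$. Let $h$ be the indicator of the target support, with absolute loss. The returned value is about $1/2$, while $\epsilon_T(h)=1$. This is consistent with their concentration theorems, which require larger samples. Bound (2) applies at every sample size.

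## 6. Conclusion

The exact gap between training error and target error can be certified with relative error $O(\sqrt{n/m})$ in every metric space, and this order is optimal. Like Theorem 2.1, our bound sees the learner only through its Lipschitz constants, so a particular learner may have a much smaller gap. We have not optimized the numerical constants, and we have not removed the logarithm in Theorem 4.3.

## Appendix A. Related Work

Courty et al. (2017) introduced joint transport into domain adaptation. The population bound by the joint distance appears in Wang and Mao (2023, Theorem 4.4). Koç et al. (2025) prove a version in the output space of a given model. They also prove the gluing inequality behind $W(P,Q)\le B_0$.

The empirical bounds of Redko et al. (2017) and Courty et al. (2017) use no target labels. They contain a joint error and rely on dimension-dependent convergence of empirical measures. The diagnostic of Anjidani et al. (2026) has a remainder of order $n^{-1/\max(d,2)}$.

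The upward bias of empirical transport costs is well known; see Papp and Sherlock (2022). Kozdoba and Mannor (2026) use convexity and one concentration term to certify generalization from the transport distance between two halves of a single sample. Part 1 of Theorem 3.6 is the same argument for two domains.

The closest results to our tightness statement are the additive semi-discrete bounds of del Barrio et al. (2022) and Hundrieser et al. (2022). On a bounded space they give an error of order $D\sqrt{n/m}$. We replace $D$ by the quantity being estimated, and in expectation we need only first moments.

| Argument | Order of the bound on $\mathbb E\hat W-\mathbb EG$ |
|---|---|
| Triangle inequality, bounded subset of $\mathbb R^d$, $d\ge3$ | $D\,m^{-1/d}$ |
| Semi-discrete transport | $D\sqrt{n/m}$ |
| Theorem 3.6 | $\mathbb EG\,\sqrt{n/m}$ |

Several proof ingredients are borrowed. The clustering in Lemma 3.3 follows Mettu and Plaxton (2003) and Aggarwal et al. (2006). Decomposing multipliers into level sets is classical (Ledoux and Talagrand, 1991). Theorem 3.7 uses the second moment of the entropic density, as do Rigollet and Stromme (2022) and Stromme (2023). Theorem 4.3 adapts the moment matching of Cai and Low (2011) and Jiao et al. (2018). Proposition 2.3 is a birthday argument, and Theorem 4.2 uses Le Cam's two-point method.

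## Appendix B. Technical Tools

**B.1 Transport** (Villani, 2009, Chapters 5–6). For laws with finite first moments, $W(P,Q)=\max_f(Qf-Pf)$ over 1-Lipschitz $f$. Hence $W$ is convex in each argument. Optimal couplings exist and can be chosen measurably. Empirical measures converge almost surely in $W$. A 1-Lipschitz real function on a subset extends to a 1-Lipschitz function on the whole space.

**B.2 Concentration** (Kontorovich, 2014). Let $F$ be a function of independent variables whose laws satisfy (1), and let it be $c_i$-Lipschitz in the $i$-th variable. Then
$$\mathbb P\Bigl(F-\mathbb EF>\sigma\sqrt{2t\textstyle\sum_ic_i^2}\Bigr)\le e^{-t}.$$
Indeed, symmetrization bounds the conditional moment generating function of the $i$-th martingale increment by $\mathbb E\cosh(\lambda c_i\rho(Z,\tilde Z))$.

**B.3 Signs.** For real $x_j$, we have $\mathbb E|\sum_j\omega_jx_j|\ge(\frac12\sum_jx_j^2)^{1/2}$ (Szarek, 1976). For any seminorm, $\mathbb E\|\sum_j\omega_jx_jv_j\|$ is convex in $x$ and even in each $x_j$. It is therefore nondecreasing in each $|x_j|$.

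Let $\xi_j$ be independent, symmetric, integer-valued variables, independent of the signs. Then $(\xi_j)$ has the law of $(\omega_j|\xi_j|)$. Monotonicity and the triangle inequality give
$$\mathbb E\Bigl\|\sum_j\omega_j\mathbf 1_{\{\xi_j\ne0\}}v_j\Bigr\|\le\mathbb E\Bigl\|\sum_j\xi_jv_j\Bigr\|\le\sum_{l\ge1}\mathbb E\Bigl\|\sum_j\omega_j\mathbf 1_{\{|\xi_j|\ge l\}}v_j\Bigr\|. \tag{5}$$
By monotone coupling, each expectation involving indicators is nondecreasing in their success probabilities.

**B.4 Empirical Bernstein inequality** (Maurer and Pontil, 2009, Theorem 4). Let $T_1,\dots,T_m$ be i.i.d. in an interval of length $D$, and put $V_m=\frac1{m(m-1)}\sum_{i<j}(T_i-T_j)^2$. With probability at least $1-\delta$,
$$\mathbb ET_1-\frac1m\sum_jT_j\le\sqrt{\frac{2V_m\log(2/\delta)}m}+\frac{7D\log(2/\delta)}{3(m-1)} .$$

**B.5 Entropic couplings** (Nutz, 2022, Section 4). For $\beta>0$ and $\rho_{\mathcal X}\in L^1(\mu\otimes\nu)$, the coupling $\gamma^*$ has a density of the form $\exp\{(\varphi(x)+\psi(x')-\rho_{\mathcal X}(x,x'))/\beta\}$ with respect to $\mu\otimes\nu$.

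**B.6 Matching moments** (Cai and Low, 2011, Lemma 1, with Bernstein's approximation rate for $|u|$). There is $c_1>0$ such that the following holds for each even $L\ge2$. Some symmetric laws $\pi_0,\pi_1$ on $[-1,1]$ have equal moments up to order $L$ and satisfy $\int|u|\,d\pi_1-\int|u|\,d\pi_0\ge c_1/L$.

## Appendix C. Full Proofs

### C.1 Proof of Lemma 2.2

For an admissible pair, $f(x,y)=\ell(y,h(x))$ is 1-Lipschitz for $\rho$. Conversely, every 1-Lipschitz $f$ arises from the admissible pair $\mathcal Y'=\mathcal X$, $h(x)=x$, $\ell(y,x)=f(x,y)$. Both claims follow from B.1. ∎

### C.2 Proof of Proposition 2.3

Take $k\ge m^2/\delta$, and let distinct covariates be at distance 1.

For part 1, use $2k$ covariates and a constant label. Under the null, $P=Q$ is uniform. Under the alternative, $P$ is unchanged and $Q$ is uniform on a uniformly random half of the points. Then $W(P,Q)=1/2$.

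For part 2, use covariates $x_0,\dots,x_k$ and labels $\{0,1\}$. Let $P$ have covariate $x_0$ and a fair label. The target covariate is uniform on $x_1,\dots,x_k$. Under the null its label is a fair coin. Then $\epsilon_T(h)=1/2$ for all $h$, and $G_{\rm abs}=|\hat p-1/2|$, where $\hat p$ is the mean source label. Under the alternative the label is $g(x)$, for a uniformly random binary function $g$. The hypothesis equal to $1/2$ at $x_0$ and to $1-g$ elsewhere shows that $G_{\rm abs}\ge1/2$.

In both parts, $U\ge1/2$ with probability at least $1-\delta$ under the averaged alternative. Given that no target covariate repeats, the data have the same law under the null and the averaged alternative. A repetition has probability at most $m^2/(2k)\le\delta/2$ under each. The two laws are therefore within $\delta$ in total variation. ∎

### C.3 Proof of Lemma 3.2

Write $r=r_k$, and let $N(i,s)$ count the indices in the open ball $B(i,s)$. We have $|r(i)-r(j)|\le\rho_{ij}$ and $N(i,r(i))\le k$.

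**Step 1: choose a scale at each point.** If $r(i)>0$, let $s_i$ be the largest of the numbers $s=4^{-j}r(i)/2$, $j\ge0$, that satisfies $N(i,s/4)\ge N(i,s)/16$. It exists because $N(i,s)$ is constant for small $s>0$.

Suppose $s_i=4^{-j}r(i)/2$. The condition failed at the $j$ larger scales, so $N_i:=N(i,s_i)\le16^{-j}k$. Hence
$$s_i\ge\tfrac12\,r(i)\sqrt{N_i/k}. \tag{6}$$

**Step 2: choose separated centers.** Among the uncovered indices with $r>0$, choose $c$ with the largest $s_c$ and declare $B(c,s_c)$ covered. Repeat until none remain. Distinct centers satisfy $\rho_{cc'}\ge\max(s_c,s_{c'})$. On $B(c,s_c)$ we have $r\le\frac32r(c)$, so
$$\sum_ir(i)\le\tfrac32\sum_cN_c\,r(c). \tag{7}$$

**Step 3: construct bumps.** Put $\phi_c(i)=(s_c/2-\rho_{ic})_+$. The supports are disjoint, and each contains at most $k$ indices.

Every sum $f=\sum_c\pm\phi_c$ is 1-Lipschitz. Indeed, if $i$ and $j$ lie in the supports of different bumps $c$ and $c'$, then
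$$|f_i-f_j|\le\tfrac12(s_c+s_{c'})-\rho_{ic}-\rho_{jc'}\le\rho_{cc'}-\rho_{ic}-\rho_{jc'}\le\rho_{ij}.$$
In all other cases at most one bump is involved.

The bump $\phi_c$ is at least $s_c/4$ on at least $N_c/16$ indices. By (6), its Euclidean norm satisfies
$$|\phi_c|_2\ge\frac{s_c\sqrt{N_c}}{16}\ge\frac{N_c\,r(c)}{32\sqrt k}. \tag{8}$$

**Step 4: choose the signs.** Let $\zeta_c\in\{\pm1\}$ be the sign of $\langle\omega,\phi_c\rangle$, with $\zeta_c=1$ at zero. Testing the seminorm with $f=\sum_c\zeta_c\phi_c$ gives
$$R\ge\sum_c\Bigl(\mathbb E|\langle\omega,\phi_c\rangle|-\bar\phi_c\,\mathbb E\Bigl[\zeta_c\sum_i\omega_i\Bigr]\Bigr).$$
Signs outside the support of $\phi_c$ are independent of $\zeta_c$, so the last expectation is at most $\sqrt k$. Also $0\le\bar\phi_c\le\sqrt k\,|\phi_c|_2/n$. By B.3 and $k\le n/2$,
$$R\ge\Bigl(\frac1{\sqrt2}-\frac12\Bigr)\sum_c|\phi_c|_2\ge\frac15\sum_c|\phi_c|_2 .$$
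Together with (7) and (8), this gives the constant $\frac32\cdot32\cdot5=240$. ∎

### C.4 Proof of Lemma 3.3

Process the indices in increasing order of $r=r_k$. Make $i$ a center if $\rho_{ic}>2r(i)$ for every earlier center $c$. Then each $i$ is within $2r(i)$ of a center, and distinct centers satisfy $\rho_{cc'}>2\max(r(c),r(c'))$.

Assign each index to a nearest center. Every index within distance $r(c)$ of a center $c$ is strictly nearer to $c$ than to any other center. Each group therefore has more than $k$ members. Split each group arbitrarily into blocks with sizes in $[k,2k)$.

Two indices in one block share a center, so $\rho_{ij}\le2r(i)+2r(j)$. Thus
$$\sum_A\sum_{i\in A}\|e_i-u_A\|\le\sum_A\frac1{|A|}\sum_{i,j\in A}\rho_{ij}\le4\sum_ir(i).$$
Lemma 3.2 completes the proof. ∎

### C.5 Proof of Lemma 3.4

For $n=1$ the seminorm is zero, so let $n\ge2$. Put $M=\sup_{0<p\le1}R_p/\sqrt p$. This is finite because $R_p\le p\sum_i\|e_i\|$. We show that $M\le974R+0.32M$.

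**Step 1: the case $p<2/n$.** Take $k=\lfloor n/2\rfloor$. The closed balls of radii $r_k(i)$ each contain more than half the indices, so any two of them meet. Hence $\rho_{ij}\le r_k(i)+r_k(j)$. By Lemma 3.2,
$$R_p\le p\sum_i\|e_i\|\le2p\sum_ir_k(i)\le480\,p\sqrt{n/2}\,R\le480\sqrt p\,R .$$

**Step 2: pass to blocks.** Now let $p\ge2/n$ and $k=\lfloor1/p\rfloor$. Then $k\le n/2$ and $1/2\le kp\le1$. Take the blocks of Lemma 3.3 and put $\xi_A=\sum_{i\in A}\omega_i\eta_i$. Replacing each $e_i$ by the vector $u_A$ of its block gives
$$R_p\le960\sqrt p\,R+\mathbb E\Bigl\|\sum_A\xi_Au_A\Bigr\|. \tag{9}$$

Define $\Theta(q)=\mathbb E\|\sum_A\omega_A\eta_Au_A\|$, with independent signs $\omega_A$ and Bernoulli$(q)$ variables $\eta_A$. Since $p|A|\le2$,
$$\mathbb P(|\xi_A|\ge l)\le\binom{|A|}lp^l\le q_l:=\frac{2^l}{l!}.$$
The upper bound in (5) yields
$$\mathbb E\Bigl\|\sum_A\xi_Au_A\Bigr\|\le7\,\Theta(1)+\sum_{l\ge8}\Theta(q_l). \tag{10}$$

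**Step 3: bound $\Theta$.** Let $v$ have i.i.d. integrable coordinates. By exchangeability, its conditional mean given all block sums is $\sum_A(\sum_{i\in A}v_i)u_A$. Jensen's inequality gives
$$\mathbb E\Bigl\|\sum_A\Bigl(\sum_{i\in A}v_i\Bigr)u_A\Bigr\|\le\mathbb E\|v\|. \tag{11}$$

First take $v=\omega$. The block sums are independent and symmetric, with mean absolute value at least $\sqrt{k/2}$. Jensen's inequality in their absolute values, followed by the monotonicity in B.3, gives $\sqrt{k/2}\,\Theta(1)\le R$. Hence
$$\Theta(1)\le2\sqrt p\,R .$$

Next let $0<q\le1/8$ and $p'=2q/k$. Take $v_i=\omega_i\eta'_i$ with $\eta'_i$ Bernoulli$(p')$. A block sum is nonzero when exactly one index of the block is selected. This has probability at least
$$|A|p'(1-|A|p')\ge2q(1-4q)\ge q.$$
The lower bound in (5), together with (11), gives
$$\Theta(q)\le R_{p'}\le M\sqrt{2q/k}\le2M\sqrt{pq}.$$

**Step 4: close the inequality.** We have $\sqrt{q_8}<0.08$, and $\sqrt{q_{l+1}/q_l}<1/2$ for $l\ge8$. So $\sum_{l\ge8}\sqrt{q_l}<0.16$. By (9), (10) and Step 3,
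$$R_p/\sqrt p\le960R+14R+0.32M.$$
By Step 1 this also holds for $p<2/n$. Taking the supremum gives $M\le974R/0.68\le1500R$. ∎

### C.6 Proof of Theorem 3.5

Let $I_1,I_2,\dots$ be independent uniform indices, and put $F(j)=\mathbb E\|\sum_{l\le j}e_{I_l}\|$. By duality, the quantity to be bounded is $F(m)/m$. The mean of $e_{I_l}$ is a constant vector, so $F$ is nondecreasing by Jensen's inequality.

Let $\lambda=m/n$, and let $N_i,N'_i$ be independent Poisson$(\lambda)$ variables. The total $\sum_iN_i$ is Poisson with integer mean $m$, so its median is $m$ (Choi, 1994). With $\xi_i=N_i-N'_i$,
$$\tfrac12F(m)\le\mathbb EF\Bigl(\sum_iN_i\Bigr)=\mathbb E\|(N_i-\lambda)_i\|\le\mathbb E\|(\xi_i)_i\|.$$
By (5) and Lemma 3.4, the right side is at most $1500R\sum_{l\ge1}\mathbb P(|\xi_1|\ge l)^{1/2}$.

Put $J=\mathbb E\xi_1^4=2\lambda+12\lambda^2\le14\max(\lambda,\lambda^2)$. Markov's inequality gives
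$$\sum_{l\ge1}\mathbb P(|\xi_1|\ge l)^{1/2}\le\sum_{l\ge1}\min\bigl(1,J^{1/2}l^{-2}\bigr)\le2\min\bigl(J^{1/2},J^{1/4}\bigr)\le8\sqrt\lambda .$$
Thus $F(m)\le24000\sqrt{m/n}\,R$. Divide by $m$. ∎

### C.7 Proof of Theorem 3.6

Let $\mathbb E_T$ denote expectation over the target sample, with the source sample fixed. Put
$$\mathcal R=\mathbb E_\omega\sup_f\frac1n\sum_i\omega_i\bigl(f(Z_i)-\hat Pf\bigr),$$
where $f$ ranges over the 1-Lipschitz functions. This is $R/n$ for the points $Z_1,\dots,Z_n$.

**Step 1: validity.** Convexity gives $G\le\mathbb E_T\hat W$ and $W(P,Q)\le\mathbb EG$. The statistic $\hat W$ is $1/m$-Lipschitz in each target point and $1/n$-Lipschitz in each source point. Apply B.2 to $-\hat W$, first conditionally on the source sample and then unconditionally. With Lemma 2.2, this proves both claims of part 1.

**Step 2: transfer the target fluctuation to the source points.** Fix the source sample. Draw $m$ independent pairs $(Z^*_j,Z'_j)$ from an optimal coupling of $\hat P$ and $Q$. If $\hat P^*$ is the empirical measure of the $Z_j^*$, then
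$$\hat W\le W(\hat P,\hat P^*)+\frac1m\sum_j\rho(Z_j^*,Z'_j).$$
Take expectations and apply Theorem 3.5:
$$\mathbb E_T\hat W\le G+w_m(\hat P)\le G+C_0\sqrt{n/m}\;\mathcal R . \tag{12}$$

**Step 3: bound the complexity by the gap.** Write
$$f(Z_i)-\hat Pf=(f(Z_i)-Pf)+(Pf-\hat Pf).$$
The second part contributes at most $w_n(P)$ to $\mathbb E\mathcal R$. For fixed signs, split the first part into the sums over $\{\omega_i=1\}$ and $\{\omega_i=-1\}$. Adding independent centered terms can only increase the expected supremum, so each sum contributes at most $w_n(P)$. Therefore
$$\mathbb E\mathcal R\le3w_n(P). \tag{13}$$

The triangle inequality gives $w_n(P)\le\mathbb EG+W(P,Q)$. Coupling each $Z_i$ optimally with a draw from $Q$ gives $w_n(Q)\le\mathbb EG+W(P,Q)$ as well. Hence
$$\max\{w_n(P),w_n(Q)\}\le2\,\mathbb EG,\qquad \mathbb E\mathcal R\le6\,\mathbb EG. \tag{14}$$
Equations (12) and (14), with Step 1, prove (4).

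An empirical measure on $m\ge n$ points is the average of the empirical measures of its $n$-point subsamples. By convexity, $w_m(Q)\le w_n(Q)$. Thus $\mathbb E\hat W\le\mathbb EG+w_m(Q)\le3\,\mathbb EG$.

**Step 4: tightness with high probability.** The sum defining $\mathcal R$ equals $\frac1n\sum_i(\omega_i-\bar\omega)f(Z_i)$. So $\mathcal R$ is $2/n$-Lipschitz in each $Z_i$. The variable $\mathcal R-6G$ is then $8/n$-Lipschitz in each $Z_i$, and its mean is nonpositive by (14).

By B.2, with probability at least $1-2e^{-t}$ we have both
$$\mathcal R\le6G+8\sigma\sqrt{2t/n},\qquad \hat W\le\mathbb E_T\hat W+\sigma\sqrt{2t/m}.$$
Combining these with (12) gives
$$\hat W\le\bigl(1+6C_0\sqrt{n/m}\bigr)G+(8C_0+1)\,\sigma\sqrt{2t/m}.$$
The admissible pair attaining $G$ satisfies (3). ∎

### C.8 Proof of Theorem 3.7

**Step 1: part 1.** The matrix $\hat\gamma^*$ couples the labeled samples. Since entropy is nonnegative, its $\rho$-cost is at most $aW_\beta(\hat\mu,\hat\nu)+b\hat S_{Cpt}$.

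At the population level, let $g_{x,x'}$ be an optimal coupling of the two conditional label laws. As in Koç et al. (2025) and Chen and Xia (2026), the measure $\Pi=\gamma^*(dx,dx')\,g_{x,x'}(dy,dy')$ couples $P$ and $Q$. Its cost is
$$\int\rho\,d\Pi=B_\beta-a\beta H(\gamma^*\mid\mu\otimes\nu), \tag{15}$$
with no entropy term when $\beta=0$. Hence $W(P,Q)\le B_\beta$. Convergence of $\hat W$ follows from B.1.

**Step 2: reduce to $K$ labels.** Move each label to a nearest center of the cover. This changes $\hat W$ by at most $2b\alpha$ and $S^{\gamma^*}_{Cpt}$ by at most $2\alpha$. It leaves $\gamma^*$ unchanged. It therefore suffices to prove part 2 for $K$ labels and $\alpha=0$.

**Step 3: bound the density of $\Pi$.** Let $p$ be the density of $\gamma^*$. By B.5 and the triangle inequality, almost everywhere,
$$p(x,x')\,p(u,u')\,e^{-2\rho_{\mathcal X}(x,u)/\beta}\le p(x,u')\,p(u,x').$$
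Integrate over $u\sim\mu$ and $u'\sim\nu$, using the marginal constraints. With Jensen's inequality, this gives
$$p(x,x')\le\Bigl(\int e^{-2\rho_{\mathcal X}(x,u)/\beta}d\mu(u)\Bigr)^{-1}\le\int e^{2\rho_{\mathcal X}(x,u)/\beta}d\mu(u).$$
Integrating against $\gamma^*$ yields $\int p^2\,d(\mu\otimes\nu)\le\kappa_\beta$.

With the convention $0/0=0$, the density of $\Pi$ with respect to $P\otimes Q$ is
$$q=p(x,x')\,\frac{g_{x,x'}(y,y')}{P(y\mid x)\,Q(y'\mid x')}.$$
We have $g_{x,x'}(y,y')\le Q(y'\mid x')$ and $\sum_{y'}g_{x,x'}(y,y')=P(y\mid x)$. Hence
$$\sum_{y,y'}\frac{g_{x,x'}(y,y')^2}{P(y\mid x)\,Q(y'\mid x')}\le K,\qquad\text{so}\qquad\int q^2\,d(P\otimes Q)\le K\kappa_\beta .$$

**Step 4: evaluate the density on the samples.** Put $q_{ij}=q(Z_i,Z'_j)$, and fix a point $o$ with covariate $x_0$. For 1-Lipschitz $f$ with $f(o)=0$,
$$\begin{aligned}\hat Qf-\hat Pf={}&\frac1{nm}\sum_{i,j}q_{ij}\bigl(f(Z'_j)-f(Z_i)\bigr)+\frac1m\sum_jf(Z'_j)\Bigl(1-\frac1n\sum_iq_{ij}\Bigr)\\&-\frac1n\sum_if(Z_i)\Bigl(1-\frac1m\sum_jq_{ij}\Bigr).\end{aligned}$$
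Bound the differences in the first sum by $\rho(Z_i,Z'_j)$. In the other two sums, take absolute values and use $|f|\le\rho(\cdot,o)$. The result does not depend on $f$, so it bounds $\hat W$.

The first term now has mean (15). The bracketed factors in the other two terms are conditionally centered, with second moments at most $K\kappa_\beta/n$ and $K\kappa_\beta/m$. The function $\rho(\cdot,o)$ has $L^2$ norm at most $\Lambda$ under both $P$ and $Q$. Cauchy–Schwarz completes the proof. ∎

### C.9 Proof of Theorem 4.1

**Step 1: validity.** Fix the source sample, and let $f$ be 1-Lipschitz with $G=Qf-\hat Pf$. Then $G-\hat W\le Qf-\hat Qf$. The values $f(Z'_j)$ lie in an interval of length $D$, and their sample variance is at most $\hat V$. By B.4, $U_\delta$ is $\delta$-valid.

Put $V=\mathbb E\hat V$. Since $\operatorname{Var}_Qf\le V$, the same inequality gives $\mathbb E(G-U_\delta)_+\le\sqrt{V/m}$. Using $|x|=x+2(-x)_+$ and (4), we obtain
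$$\mathbb E|U_\delta-G|\le C\sqrt{n/m}\;\mathbb EG+C\sqrt{Vt/m}+CDt/m. \tag{16}$$

**Step 2: bound $V$.** The number $w_1(Q)$ is the mean distance between two independent draws from $Q$. So there is a point $o$ such that $g=\rho(\cdot,o)$ satisfies $Qg\le w_1(Q)$. The triangle inequality gives
$$V\le2(Qg)^2+2\operatorname{Var}_Qg.$$

Let $\hat Q_n$ be the empirical measure of $n$ draws from $Q$. One point resampled from $\hat Q_n$ has law $Q$. Theorem 3.5 and (13), applied to $Q$, give
$$Qg\le w_1(Q)\le w_n(Q)+\mathbb E\,w_1(\hat Q_n)\le(1+3C_0\sqrt n)\,w_n(Q).$$

Next put $T=n(\hat Q_ng-Qg)$ and $s^2=\mathbb ET^2=n\operatorname{Var}_Qg$. Then $\mathbb ET^4\le3s^4+D^2s^2$. If $s\ge D$, Hölder's inequality gives $\mathbb E|T|\ge s^3/(\mathbb ET^4)^{1/2}\ge s/2$. Since $\mathbb E|T|\le n\,w_n(Q)$, in every case $s\le D+2n\,w_n(Q)$.

With (14), these estimates give
$$\sqrt V\le C\sqrt n\,(\mathbb EG+D/n).$$
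Substitute this into (16). ∎

### C.10 Proof of Theorem 4.2

Identify the space with $\{0,1\}$. Let $P=Q_0$ be Bernoulli$(1/2)$, and let $Q_1$ be Bernoulli$(1/2+\eta)$ with $\eta=\frac14\sqrt{t/m}\le\frac14$. Write $\mathbb P_v$ and $G_v$ for the law of the data and the gap under $(P,Q_v)$. Let $\hat p$ be the source mean.

On $\{\hat p\le1/2\}$ we have $G_1=G_0+D\eta$. By validity, the event
$$A=\{\hat p\le1/2,\ U<G_0+D\eta\}$$
satisfies $\mathbb P_1(A)\le e^{-t}$. The likelihood ratio $d\mathbb P_0/d\mathbb P_1$ has second moment $(1-4\eta^2)^{-m}\le e^{t/2}$ under $\mathbb P_1$. Cauchy–Schwarz gives $\mathbb P_0(A)\le e^{-t/4}\le1/4$.

Since $\mathbb P_0(\hat p\le1/2)\ge1/2$, it follows that
$$\mathbb E_0(U-G_0)_+\ge\frac{D\eta}4=\frac D{16}\sqrt{t/m}.$$
Finally, $\mathbb E_0G_0\le D/(2\sqrt n)$ and $t\le m$, so $\mathcal E\le\frac52D\sqrt{t/m}$. ∎

### C.11 Proof of Theorem 4.3

**Step 1: construct two priors.** Put $k=n/2$ and name the points $(i,\pm)$ for $i\le k$. Let $P$ be uniform, and let $Q_\theta(i,\pm)=(1\pm\theta_i)/n$. Set
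$$L=2\lceil\log n\rceil,\qquad s^2=\frac{kL}{e^3m}\le1 .$$
Under prior $v\in\{0,1\}$, the variables $\theta_i/s$ are i.i.d. with the law $\pi_v$ from B.6.

**Step 2: the gaps differ.** If $N_{i,\pm}$ are the source counts, then
$$G=\frac1{2n}\sum_{i,\pm}|N_{i,\pm}-1\mp\theta_i| .$$
Let $g_v$ be the mean of $G$ under prior $v$, given the source sample. A term with $N_{i,\pm}\ne1$ is affine in $\theta_i\in[-1,1]$, so it has the same mean under both priors. A term with $N_{i,\pm}=1$ equals $|\theta_i|$.

The number of counts equal to 1 has mean $n(1-1/n)^{n-1}\ge n/e$. It changes by at most 2 when one observation changes. By the bounded differences inequality, it is at least $n/4$ with probability $1-o(1)$. On that event,
$$g_1-g_0\ge\Delta:=\frac{c_1s}{8L}.$$

Given the source sample, $G$ is a sum of $k$ independent terms, each $1/n$-Lipschitz in its $\theta_i$. Its conditional variance is therefore at most $s^2/n$. By Chebyshev's inequality, $|G-g_v|\le\Delta/4$ with probability $1-O(L^2/n)$ under prior $v$.

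**Step 3: the data do not distinguish the priors.** The source sample and the first coordinates of the target points have the same law under both priors. Condition on them, and let $M_i$ count the target points in pair $i$.

The sign vectors of different pairs are independent. For pair $i$, their density at $x\in\{\pm1\}^{M_i}$ with respect to uniform signs is
$$\mathbb E_v\prod_{l\le M_i}(1+\theta_ix_l)=\sum_{B\subseteq[M_i]}\mathbb E_v\bigl[\theta_i^{|B|}\bigr]\prod_{l\in B}x_l .$$
By Parseval's identity and the matched moments, the total variation distance for this pair is at most $\bigl(\sum_{j>L}\binom{M_i}js^{2j}\bigr)^{1/2}$. Also $\mathbb E\binom{M_i}j\le(m/k)^j/j!$. Summing over pairs and applying Jensen's inequality, the distance between the two laws of the data is at most
$$k\Bigl(\sum_{j>L}\frac{(L/e^3)^j}{j!}\Bigr)^{1/2}\le k\Bigl(\sum_{j>L}e^{-2j}\Bigr)^{1/2}\le ke^{-L}\le\frac1n .$$

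**Step 4: conclude.** Consider the test that chooses $v=1$ when $U>(g_0+g_1)/2$. By Step 3, its two error probabilities sum to at least $1-1/n$. Outside the exceptional events of Step 2, an error implies $|U-G|\ge\Delta/4$.

Under one of the priors, and hence for some fixed $\theta$, this last event has probability at least $1/2-o(1)$. The $o(1)$ term depends only on $n$. Since $\Delta/4\ge c\sqrt{n/(m\log n)}$, the theorem follows. ∎
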